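# The smallest time-uniform confidence sequences: an exact bound from two extra dimensions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Sharp confidence sequences can be built from many boundary curves, but sharpness does not rule out that another construction gives smaller sets. In this paper, we determine the exact trade-off between time-uniform coverage and expected volume for a $d$-dimensional normal mean, among sets of arbitrary shape. It is governed by the last exit time of a Wiener process in dimension $d+2$. We obtain all attainable sequences of expected volumes, the optimal boundary for a given weighting of the sample sizes, and a formula for the weighting under which a given boundary is optimal. Some valid iterated-logarithm boundaries turn out to be too narrow: they can be improved at every sample size without loss of coverage. The bound holds asymptotically in regular parametric models. For means, it is attained under finite variance by the running intersection of the sharp sequences of Gnettner and Kirch.

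## 1. Introduction

For a classical confidence set $C$, the identity of Pratt (1961),

$$\mathbb E_\mu|C|=\int \mathbb P_\mu(\theta\in C)\,d\theta ,$$

turns the search for the smallest expected volume into a Neyman–Pearson problem. A confidence sequence has to satisfy

$$\mathbb P_\mu(\mu\in C_t\text{ for all }t\in\mathbb N)\geqslant 1-\alpha .$$

It has one expected volume for every $t$, and all of them compete for the same $\alpha$.

Many ways of dividing $\alpha$ are available, from the mixture boundaries of Robbins (1970) and Waudby-Smith et al. (2024) to the finite horizons of Mathis and Waudby-Smith (2026). Gnettner and Kirch (2025) give a whole class of sharp asymptotic confidence sequences, so that early precision can be traded against late precision. This raises three questions. Which trade-offs are possible at all? Which boundary suits given preferences? What is a given boundary optimal for?

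Known results give partial answers. Farrell (1964) and Duchi and Haque (2024) show that the iterated logarithm cannot be avoided, and Shekhar and Ramdas (2023) bound an effective width from below. Howard et al. (2021, Section 3.6) and Ramdas et al. (2020) ask whether a boundary can be lowered, or a sequence replaced by subsets. For tests, Wald and Wolfowitz (1948) show that every sequential probability ratio test is a Bayes rule. Kiefer and Weiss (1957) and Tsiatis and Mehta (2003) prove completeness of likelihood ratio tests with time-varying thresholds, and Theorem 2.3(b) below is a relative of their results. Related stopping problems and their inverses are studied by Lerche (1986) and Kruse and Strack (2019).

In this paper, we answer the three questions by one inequality. Let $\alpha_k$ be the probability that a $k$-dimensional Wiener process crosses a given boundary. Then every confidence sequence in dimension $d$ satisfies

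$$\text{error probability}+\text{weighted expected volume}\ \geqslant\ \alpha_{d+2},$$

where the weights come from the last crossing in dimension $d+2$. The running intersection of the usual balls attains equality. The proof uses Archimedes' theorem that a uniform point on a sphere in $\mathbb R^{d+2}$ projects to a uniform point in a ball in $\mathbb R^d$. Conditional uniformity of this kind is familiar from Rogers and Pitman (1981) and Diaconis and Fill (1990).

We state the results in Section 2 and reduce the finite-sample problem to sequential testing in Section 3. Section 4 contains the identity behind the bound and Section 5 the asymptotic proofs.

## 2. Smallest confidence sequences for a location problem

We write $|\cdot|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and $v_d$ for the volume of the unit ball in $\mathbb R^d$. We set $0\cdot\infty=0$. The first results are exact in finite samples.

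**Assumption $\mathcal G$.** The observations $X_1,X_2,\dots$ are iid $N(\mu,\mathrm{Id})$ with unknown $\mu\in\mathbb R^d$.

A confidence sequence $C$ is any sequence of sets $C_t\subset\mathbb R^d$ such that $\mathbb 1\{\theta\in C_t\}$ is a measurable function of $\theta$, of $X_1,\dots,X_t$ and of an independent uniform variable $U$.

**Definition 2.1.** The error probability and the size profile of $C$ are

$$\alpha(C)=\sup_\mu\mathbb P_\mu(\mu\notin C_t\text{ for some }t),\qquad L_t(C)=\sup_\mu\mathbb E_\mu|C_t|,\quad t\in\mathbb N .$$

We call $C$ *Pareto optimal* if none of these numbers can be decreased without increasing another.

A *boundary* is a sequence $r=(r_t)$ in $(0,\infty]$. With the sample mean $\hat\mu_t$, it defines the running intersection (Darling and Robbins, 1967)

$$I_t(r)=\bigcap_{s\leqslant t}\{\theta:\|\hat\mu_s-\theta\|<r_s\}.$$

Let $W_k$ be a standard Wiener process in $\mathbb R^k$ and

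$$\alpha_k(r)=\mathbb P(\|W_k(t)\|\geqslant t\,r_t\text{ for some }t),$$

so that $\alpha(I(r))=\alpha_d(r)$. With $\sup\emptyset=0$, define

$$R_t=\frac{\|W_{d+2}(t)\|}{t},\qquad \lambda=\sup\{t:R_t\geqslant r_t\},\qquad \nu_t(r)=\mathbb E\left[\frac{1}{v_dR_t^d};\,\lambda=t\right].\tag{1}$$

The following main theorem is a consequence of Theorem 4.2 in Section 4.

**Theorem 2.2.** *Let Assumption $\mathcal G$ hold and let $\alpha_{d+2}(r)<1$. Then every confidence sequence satisfies*

$$\alpha(C)+\sum_{t\geqslant1}\nu_t(r)\,L_t(C)\ \geqslant\ \alpha_{d+2}(r),\tag{2}$$

*with equality for $C=I(r)$. Moreover, $I(r)$ is Pareto optimal.*

Thus, at level $\alpha=\alpha_d(r)$, the smallest possible weighted size is exactly $\alpha_{d+2}(r)-\alpha_d(r)$. By Lemma 4.3 and the law of the iterated logarithm, the condition on $r$ holds if $\liminf t r_t^2/\log\log t>2$. This covers the normal mixture boundary and the polynomial boundaries of Gnettner and Kirch (2025).

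Conversely, one can prescribe the weights or the sizes. For weights $w_t\geqslant0$, let $\mathcal R_w(C)=\alpha(C)+\sum_t w_tL_t(C)$. Reporting the empty set has risk $1$, so we consider weights for which a smaller risk is possible.

**Theorem 2.3.** *Let Assumption $\mathcal G$ hold.*

*(a) The map $r\mapsto\nu(r)$ is a bijection from the boundaries with $\alpha_{d+2}(r)<1$ onto the weights with $\inf_C\mathcal R_w(C)<1$. In particular, each such $\mathcal R_w$ is minimised by $I(r)$, where $r$ solves $\nu(r)=w$.*

*(b) For every nonincreasing sequence $(\ell_t)$ in $(0,\infty]$, there is exactly one boundary $r$ with $L_t(I(r))=\ell_t$ for all $t$. A confidence sequence with $\alpha(C)\leqslant\alpha$ and $L_t(C)\leqslant\ell_t$ for all $t$ exists if and only if $\alpha_d(r)\leqslant\alpha$.*

*(c) For every $C$ with $\alpha(C)<1$, there is a boundary $r$ with $\alpha_d(r)\leqslant\alpha(C)$ and $L_t(I(r))\leqslant L_t(C)$ for all $t$.*

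Validity of a boundary is decided in dimension $d$, while Theorem 2.2 asks for dimension $d+2$. The next theorem shows that this gap is real.

**Theorem 2.4.** *Let Assumption $\mathcal G$ hold and let $r$ be a finite boundary with*

$$t\,r_t^2=2\log\log t+\kappa\log\log\log t+O(1),\qquad \kappa>d+2 .$$

*Then $\alpha_d(r)<1$ and $L_t(I(r))\sim(1-\alpha_d(r))\,v_dr_t^d$. Furthermore:*

*(a) If $\kappa>d+4$, then $I(r)$ is Pareto optimal.*

*(b) If $\kappa<d+4$, there is a boundary $r^*$ with $\alpha_d(r^*)\leqslant\alpha_d(r)$ and $L_t(I(r^*))<L_t(I(r))$ for every $t\in\mathbb N$.*

The threshold $d+2$ for validity is classical (Dvoretzky and Erdős, 1951). For intervals, we see that $\kappa=4$ is valid but can be improved at all times, whereas $\kappa=6$ cannot. We also obtain a counterpart of the bound of Duchi and Haque (2024) for expected volumes, with the exact constant.

**Corollary 2.5.** *Under Assumption $\mathcal G$, for $\alpha\in(0,1)$,*

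$$\min_{C:\,\alpha(C)\leqslant\alpha}\ \limsup_{t\to\infty}\frac{L_t(C)}{v_d\,(2\log\log t/t)^{d/2}}=1-\alpha .$$

We now drop normality. As in Gnettner and Kirch (2025, Definition 2.1), sets $C_t(m)$ form a *sharp asymptotic* $(1-\alpha)$-confidence sequence if their time-uniform coverage probability tends to $1-\alpha\in(0,1)$ as $m\to\infty$.

**Assumption $\mathcal M$.** The $X_t$ are iid in $\mathbb R^d$ with mean $\mu$ and positive definite covariance matrix $\Sigma$. The estimators $\hat\Sigma_t$ are positive definite and $\hat\Sigma_t\to\Sigma$ a.s.

**Assumption $\mathcal P$.** The $X_t$ are iid from $P_\theta$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$. The model is identifiable and differentiable in quadratic mean, with continuous nonsingular Fisher information $\Sigma_\theta^{-1}$.

**Assumption $\mathcal B$.** The function $\rho$ is positive and continuous on a nondegenerate interval $J$ that is closed in $(0,\infty)$, and zero elsewhere. It satisfies $\sqrt s\,\rho(s)\log|\log s|\to0$ as $s\to0$ and as $s\to\infty$.

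This growth condition is weaker than $(A_1)$ and $(A_2)$ of Gnettner and Kirch (2025), and it admits the normal mixture boundary. Let $c$ be the $(1-\alpha)$-quantile of $\sup_s\rho(s)\|W_d(s)\|$ and put $r_s=c/(s\rho(s))$ for real $s>0$. Define $\lambda$ and $\alpha_{d+2}(r)$ as before, now in continuous time. The sets

$$B_t(m)=\left\{\theta:\|\hat\Sigma_t^{-1/2}(\hat\mu_t-\theta)\|<r_{t/m}/\sqrt m\right\},\qquad I_t(m)=\bigcap_{s\leqslant t}B_s(m)$$

are, for $d=1$, the intervals of Gnettner and Kirch and their running intersection. We measure the size of any competitor by

$$\mathcal V_m(C)=\mathbb E\left[\min\left\{1,\frac{m^{d/2}\,|C_{\lceil m\lambda\rceil}(m)|}{v_dR_\lambda^d\sqrt{\det\Sigma}}\right\};\,\lambda>0\right].$$

Here $(\lambda,R_\lambda)$ is independent of the data, and $\Sigma=\Sigma_\theta$ under Assumption $\mathcal P$. The truncation at $1$ only strengthens the lower bound below.

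**Theorem 2.6.** *Let Assumption $\mathcal B$ hold.*

*(a) Under Assumption $\mathcal M$, the sets $I_t(m)$ form a sharp asymptotic $(1-\alpha)$-confidence sequence, and $\mathcal V_m(I)\to\alpha_{d+2}(r)-\alpha$.*

*(b) Under Assumption $\mathcal P$, any confidence sequences $C(m)$ satisfy, for Lebesgue almost every $\theta$,*

$$\limsup_{m\to\infty}\Big(\mathbb P_\theta(\theta\notin C_t(m)\text{ for some }t)+\mathcal V_m(C)\Big)\geqslant\alpha_{d+2}(r).$$

*In particular, asymptotic level $\alpha$ forces $\limsup_m\mathcal V_m(C)\geqslant\alpha_{d+2}(r)-\alpha$ for almost every $\theta$.*

Part (b) requires no uniformity or equivariance of the competitor. In a regular natural exponential family parametrised by its mean, $\Sigma_\theta$ is the covariance matrix. Hence the nonparametric sequence $I(m)$ can be beaten only on a null set of parameters, even by a procedure that knows the family.

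As an example, take $d=1$, $\rho(s)=1/(1+s)$ and $\alpha=0.05$, so that $c\approx1.358$. Then $\alpha_3$ is the tail probability of the maximum of a three-dimensional Bessel bridge (Kennedy, 1976):

$$\alpha_3=2\sum_{j\geqslant1}(4j^2c^2-1)e^{-2j^2c^2}\approx0.319 .$$

Here $R_\lambda=r_\lambda$. Averaged over the law of $\lambda$ given $\lambda>0$, the smallest possible length relative to $B_t(m)$ is therefore $1-\alpha/\alpha_3\approx0.843$. Intersecting achieves it.

## 3. Connection to sequential testing problems

Under Assumption $\mathcal G$, a sequential test of $\mu=0$ is a sequence $1=\varphi_0\geqslant\varphi_1\geqslant\dots\geqslant0$. Here $\varphi_t(X_1,\dots,X_t)$ is the probability of not having rejected by time $t$. With $\varphi_\infty=\lim_t\varphi_t$, put

$$a(\varphi)=1-\mathbb E_0\varphi_\infty,\qquad q_t(y)=\mathbb E_0[\varphi_t\mid\hat\mu_t=y],\qquad \ell_t(\varphi)=\int\mathbb E_h\varphi_t\,dh=\int q_t(y)\,dy .$$

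The last equality holds because $\hat\mu_t$ is sufficient. The test dual to $I(r)$ is

$$\psi_t=\mathbb 1\{\|\hat\mu_s\|<r_s\text{ for all }s\leqslant t\},$$

with $a(\psi)=\alpha_d(r)$ and $\ell_t(\psi)=L_t(I(r))$. The next lemma combines Pratt's identity with the usual Hunt–Stein averaging.

**Lemma 3.1.** *For every confidence sequence $C$, there is a test with $a(\varphi)\leqslant\alpha(C)$ and $\ell_t(\varphi)\leqslant L_t(C)$ for all $t$. For every test, there is a confidence sequence for which these are equalities.*

**Proof.** For the second claim, take $C_t=\{\theta:\varphi_t(X_1-\theta,\dots,X_t-\theta)>U\}$. For the first, let $D_K$ be the centred ball of radius $K$ and

$$\varphi_t^K(x_1,\dots,x_t)=\frac1{|D_K|}\int_{D_K}\mathbb P\big(\theta\in C_s(x_1+\theta,\dots,x_s+\theta;U)\text{ for all }s\leqslant t\big)\,d\theta .$$

Then $\mathbb E_0\varphi_t^K\geqslant1-\alpha(C)$. Substituting $\mu=\theta+h$ gives

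$$\int_{D_H}\mathbb E_h\varphi^K_t\,dh\leqslant\frac1{|D_K|}\int_{D_{K+H}}\mathbb E_\mu|C_t|\,d\mu\leqslant\Big(1+\frac HK\Big)^dL_t(C).$$

Along a diagonal subsequence $K\to\infty$, each $\varphi_t^K$ converges weak-$*$ in $L^\infty$. After a change on null sets, the limits form a test. Both bounds pass to the limit, and we let $H\to\infty$. $\square$

**Theorem 3.2.** *If $\alpha_{d+2}(r)<1$, every test satisfies*

$$a(\varphi)+\sum_t\nu_t(r)\,\ell_t(\varphi)\geqslant\alpha_{d+2}(r).$$

*Equality holds if and only if $\varphi_t=\psi_t$ a.s. for all $t$.*

This is proved in Section 4. We first deduce the finite-sample theorems.

**Proof of Theorem 2.2.** Lemma 3.1 and Theorem 3.2 give (2), with equality for $I(r)$. Suppose that $\alpha(C)\leqslant\alpha_d(r)$ and $L_t(C)\leqslant L_t(I(r))$ for all $t$. The test from Lemma 3.1 then attains equality in Theorem 3.2, so it equals $\psi$. Hence none of the assumed inequalities is strict. $\square$

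**Proof of Theorem 2.3.** (a) By Theorem 2.2, the minimal risk for $w=\nu(r)$ is $\alpha_{d+2}(r)<1$. By Theorem 3.2, $w$ determines $\psi$, and hence $r$. It remains to show that the map is onto.

Let $\mathcal R_w(C)=b<1$ for some $C$. Fix $T$ and set $r^T_t=\infty$ for $t>T$. We choose $r_T^T,\dots,r_1^T$ in this order so that $\nu_t(r^T)=w_t$. The weight

$$\nu_t(r)=\mathbb E\big[(v_dR_t^d)^{-1};\ R_t\geqslant r_t,\ R_s<r_s\text{ for all }s>t\big]\tag{3}$$

does not depend on earlier radii. It is continuous and strictly decreasing in $r_t$ and vanishes at $r_t=\infty$. So step $t$ can fail only if $\nu_t<w_t$ for all $r_t>0$. In that case, take the earlier radii to be infinite. Then (2) gives $b\geqslant\mathbb P(R_t\geqslant r_t)$ for all $r_t>0$, a contradiction. Thus $r^T$ exists, and $\alpha_{d+2}(r^T)\leqslant b$ by (2).

Since (3) is nondecreasing in the later radii, backward induction gives $r^{T+1}\leqslant r^T$. The limit $r$ satisfies $\mathbb P(R_t\leqslant r_t\text{ for all }t)\geqslant1-b$. As the $R_t$ have densities, $r$ is a boundary with $\alpha_{d+2}(r)\leqslant b$. Dominated convergence in (3) yields $\nu(r)=w$.

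(b) Put $\ell_0=\infty$ and suppose that $r_1,\dots,r_{t-1}$ have been chosen. The function

$$g_t(y)=\mathbb E_0[\psi_{t-1}\mid\hat\mu_t=y]\tag{4}$$

takes values in $(0,1]$ and has integral $\ell_{t-1}$. Hence $r_t\mapsto\ell_t(\psi)=\int_{\|y\|<r_t}g_t$ is a bijection from $(0,\infty]$ onto $(0,\ell_{t-1}]$. This determines $r$.

If $\alpha_d(r)\leqslant\alpha$, take $C=I(r)$. Conversely, let $L_t(C)\leqslant\ell_t$ for all $t$. Let $\bar r$ equal $r$ up to time $T$ and be infinite afterwards. Theorem 2.2 for $\bar r$ gives

$$\alpha(C)\geqslant\alpha_{d+2}(\bar r)-\sum_{t\leqslant T}\nu_t(\bar r)\,\ell_t=\alpha_d(\bar r).$$

The right-hand side increases to $\alpha_d(r)$ as $T\to\infty$.

(c) The running intersection of $C$ has the same error probability and a nonincreasing size profile. This profile is positive by Lemma 3.1, so (b) applies. $\square$

## 4. Underlying last-exit identity

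We treat discrete and continuous time together. Let $r:(0,\infty)\to(0,\infty]$ be lower semicontinuous, where a boundary on a discrete set of times is extended by $\infty$. Let $W_d$ consist of the first $d$ coordinates of $W_{d+2}$ and put $Y_s=W_d(s)/s$. Then $(Y_t)_{t\in\mathbb N}$ has the law of $(\hat\mu_t)$ under $\mathbb P_0$. Define $R_s$ and $\lambda$ by (1). Semicontinuity gives $R_\lambda\geqslant r_\lambda$ whenever $0<\lambda<\infty$.

**Lemma 4.1.** *Let $\lambda<\infty$ a.s. Given $\lambda=t>0$ and $R_\lambda=x$, the vector $Y_\lambda$ is uniform on the centred ball of radius $x$ in $\mathbb R^d$. Under the same conditioning, $(Y_s-Y_\lambda)_{s\leqslant\lambda}$ is independent of $Y_\lambda$ and has the unconditional law of $(Y_s-Y_t)_{s\leqslant t}$.*

**Proof.** By time inversion, $Z(u)=uW_{d+2}(1/u)$ is a Wiener process. The variable $1/\lambda$ is the first $u>0$ with $\|Z(u)\|\geqslant r_{1/u}$, so it is a stopping time. On $\{\lambda>0\}$, the strong Markov property shows that the subsequent increments of $Z$ form a Wiener process independent of $(\lambda,Z(1/\lambda))$. This is the second claim.

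Rotating $Z$ preserves its law and leaves $(\lambda,R_\lambda)$ unchanged. Hence $Z(1/\lambda)$ is conditionally uniform on the sphere of radius $x$. The first $d$ coordinates of a uniform point on such a sphere in $\mathbb R^n$ have density proportional to $(x^2-\|y\|^2)^{(n-d-2)/2}$ on $\|y\|<x$. For $n=d+2$, this is constant. $\square$

In continuous time, a test is a nonincreasing $[0,1]$-valued process with $\varphi_0=1$, where $\varphi_s$ is a jointly measurable function of $s$ and $(Y_u)_{u\leqslant s}$. Let $q_s(y)$ be the expectation of $\varphi_s$ evaluated at the path $(y+Y_u-Y_s)_{u\leqslant s}$. This is a version of $\mathbb E[\varphi_s\mid Y_s=y]$. Define $a$, $\ell_s$ and $\psi$ as in Section 3. Discrete tests are included by setting $\varphi_s=\varphi_{\lfloor s\rfloor}$.

**Theorem 4.2.** *If $\lambda<\infty$ a.s., every test satisfies*

$$a(\varphi)+\mathbb E\left[\frac{\ell_\lambda(\varphi)}{v_dR_\lambda^d};\lambda>0\right]=\alpha_{d+2}(r)+\mathbb E[\varphi_\lambda-\varphi_\infty]+\mathbb E\left[\frac{\int_{\|y\|\geqslant R_\lambda}q_\lambda(y)\,dy}{v_dR_\lambda^d};\lambda>0\right].\tag{5}$$

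*The last two terms are nonnegative, and both vanish for $\varphi=\psi$.*

**Proof.** By Lemma 4.1,

$$\mathbb E\varphi_\lambda=\mathbb P(\lambda=0)+\mathbb E\left[\frac{\int_{\|y\|<R_\lambda}q_\lambda(y)\,dy}{v_dR_\lambda^d};\lambda>0\right].$$

Insert this into $a(\varphi)=1-\mathbb E\varphi_\lambda+\mathbb E[\varphi_\lambda-\varphi_\infty]$ and use $\mathbb P(\lambda>0)=\alpha_{d+2}(r)$ to get (5).

For $s>\lambda$ we have $\|Y_s\|\leqslant R_s<r_s$, so $\psi_\lambda=\psi_\infty$. Moreover, for $\varphi=\psi$ the function $q_\lambda$ vanishes outside the ball of radius $r_\lambda\leqslant R_\lambda$. $\square$

**Lemma 4.3.** *For a boundary on $\mathbb N$, we have $\alpha_k(r)<1$ if and only if $W_k$ a.s. crosses it only finitely often. In that case, for each $t$, the conditional probability of no crossing after $t$, given $W_k(1),\dots,W_k(t)$, is a.s. positive.*

**Proof.** The "only if" part follows from the Hewitt–Savage law. Conversely, choose $n>t$ such that with positive probability there is no crossing from time $n$ on. The same then holds given $W_k(n)=z$, for all $z$ in a set of positive measure. Given the past, $(W_k(t+1),\dots,W_k(n))$ has a strictly positive density, and all radii are positive. This proves the last claim, and $t=0$ gives $\alpha_k(r)<1$. $\square$

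**Proof of Theorem 3.2.** By Lemma 4.3, Theorem 4.2 applies. It gives the inequality, with equality for $\psi$. Now suppose that both remainders in (5) vanish.

If $r_t<\infty$, Lemma 4.3 gives $\mathbb P(\lambda=t,R_t<r_t+\varepsilon)>0$ for all $\varepsilon>0$. Hence $q_t(y)=0$ for almost all $\|y\|\geqslant r_t$. Since $\varphi$ is nonincreasing, $\varphi_t\leqslant\psi_t$ a.s. for all $t$.

On $\{\psi_t=1\}$, we have $\mathbb P(\lambda=0\mid Y_1,\dots,Y_t)>0$. Indeed, the two extra coordinates can be small up to time $t$, and Lemma 4.3 applies afterwards. Since $\mathbb E[1-\varphi_t;\lambda=0]\leqslant\mathbb E[\varphi_\lambda-\varphi_\infty]=0$, we obtain $\varphi_t\geqslant\psi_t$ a.s. $\square$

## 5. Underlying asymptotic theory

Let $f_t$ be the density of $Y_t$. Given $Y_t=y$, the law of $Y_u$ for $u<t$ is $N(y,(1/u-1/t)\mathrm{Id})$. Comparing it in total variation with $N(0,\mathrm{Id}/u)$ and using the Markov property, we get for every test

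$$\big|\mathbb E[\varphi_u\mid Y_t=y]-\mathbb E\varphi_u\big|\lesssim\sqrt u\,\|y\|+u/t,\qquad u\leqslant t/2,\tag{6}$$

with a constant depending only on $d$.

**Proof of Theorem 2.4.** Put $x_t=\sqrt t\,r_t$, $p_t=\mathbb E\psi_t$ and $\ell_t=\ell_t(\psi)$. All estimates are for large $t$. We use that $x_s^2=x_t^2+O(1)$ for $\sqrt t\leqslant s\leqslant2t$, and that comparison with an integral gives

$$\sum_{j\geqslant0}x_{2^jt}^d\,e^{-x_{2^jt}^2/2}\asymp\int_{\log t}^\infty\frac{(\log z)^{(d-\kappa)/2}}{z}\,dz\asymp x_t^{d+2-\kappa}.\tag{7}$$

For any boundary with $\ell_{s-1}<\infty$, definition (4) yields

$$p_{s-1}-p_s=\int_{\|y\|\geqslant r_s}f_s\,g_s,\qquad \ell_{s-1}-\ell_s=\int_{\|y\|\geqslant r_s}g_s.\tag{8}$$

*Step 1: late crossings.* Apply (8) to the boundary that equals $r$ on $[t,2t]$ and is infinite elsewhere. Summing over $s$ gives

$$\mathbb P(\|Y_s\|\geqslant r_s\text{ for some }s\in[t,2t])\leqslant\mathbb P(\|Y_t\|\geqslant r_t)+v_dr_t^d\max_{t\leqslant s\leqslant2t}s^{d/2}e^{-x_s^2/2}\lesssim x_t^de^{-x_t^2/2}.\tag{9}$$

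By (7), it follows that

$$\mathbb P(\|Y_s\|\geqslant r_s\text{ for some }s\geqslant t)\lesssim x_t^{d+2-\kappa}.\tag{10}$$

Lemma 4.3 gives $\alpha_d(r)<1$. If $\kappa>d+4$, the same argument in dimension $d+2$ gives $\alpha_{d+2}(r)<1$, and (a) follows from Theorem 2.2.

*Step 2: volumes.* Fix $\beta\in(0,2)$, and put $\eta=x_t^{-\beta}$ and $u=\lceil t/x_t^6\rceil$. Then $x_s\geqslant(1-\eta)x_t$ on $[u,t]$. Condition on $Y_t=y$ with $\|y\|\leqslant(1-2\eta)r_t$. We can write $\sqrt t\,(Y_s-y)=Z(z)$, where $Z$ is a Wiener process and $z=t/s-1$. A crossing at $s\in[u,t]$ has $z\leqslant x_t^6$ and forces

$$\|Z(z)\|\geqslant(1-\eta)x_t\sqrt{1+z}-(1-2\eta)x_t\geqslant\eta x_t+\tfrac13x_t\min(z,\sqrt z).$$

On $z\leqslant1$, the crossing formula for straight lines, applied to each coordinate, bounds the probability by $2d\exp(-2\eta x_t^2/(3d))$. On each of the $O(\log x_t)$ dyadic blocks of $[1,x_t^6]$, it is at most $2d\exp(-x_t^2/(36d))$. The total is $o(x_t^{-2})$.

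Together with (6), this gives $q_t(y)\geqslant p_u-O(x_t^{-2})$. Since $p_u\geqslant p_t$, integration over $y$ yields

$$\ell_t\geqslant v_dr_t^d\big(p_t-O(x_t^{-\beta})\big).\tag{11}$$

Now let $r'$ be any boundary with $r\leqslant r'\leqslant2r$, and mark its quantities by primes. By (6), $q'_t(y)\leqslant p'_u+O(x_t^{-2})$ for $\|y\|<r_t'$. By (9), $p'_u-p'_t=o(x_t^{-2})$. Hence, uniformly in $r'$,

$$\ell'_t\leqslant v_d(r'_t)^d\big(p'_t+O(x_t^{-2})\big).\tag{12}$$

For $r'=r$, (11) and (12) show that $\ell_t\sim p_\infty v_dr_t^d$.

*Step 3: the unspent error probability.* We have $g_s(y)\leqslant\mathbb P(\|y+V\|<r_{s-1})$, where $V\sim N(0,\mathrm{Id}/(s(s-1)))$. The integral of $g_s$ over $\|y\|\geqslant r_{s-1}+s^{-3/4}$ is therefore at most $v_dr_{s-1}^d\,\mathbb P(\|V\|\geqslant s^{-3/4})$, which decays faster than any power of $s$. For all other $y$, we have $f_s(y)\gtrsim s^{d/2}e^{-x_s^2/2}$.

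Summing (8) over $t<s\leqslant2t$ and using $\ell_{2t}/\ell_t\to2^{-d/2}$, we obtain

$$p_t-p_{2t}\gtrsim t^{d/2}e^{-x_t^2/2}\big(\ell_t-\ell_{2t}-o(\ell_t)\big)\gtrsim x_t^de^{-x_t^2/2}.$$

By (7),

$$p_t-p_\infty\gtrsim x_t^{d+2-\kappa}.\tag{13}$$

*Step 4: the improvement.* Let $\kappa<d+4$ and choose $\beta\in(\kappa-d-2,2)$. For a large $n$, put

$$r'_t=r_t\quad(t\leqslant n),\qquad t(r'_t)^2=x_t^2+2\log\log\log t\quad(t>n).$$

The constants below do not depend on $n$. By (10) with $\kappa+2$ in place of $\kappa$, we have $p'_t-p'_\infty=O(x_t^{-2})$ for $t\geqslant n$. Since $p'_n=p_n$, (13) shows that $\gamma=p_\infty/p'_\infty<1$ for large $n$.

The test $\varphi_t=\gamma\psi'_t$, $t\geqslant1$, has $a(\varphi)=\alpha_d(r)$. For $t\leqslant n$, it has $\ell_t(\varphi)=\gamma\ell_t<\ell_t$. For $t>n$, (12) and $(r'_t/r_t)^d=1+O(x_t^{-\beta})$ give

$$\ell_t(\varphi)\leqslant v_dr_t^d\big(p_\infty+O(x_t^{-\beta})\big).$$

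By (11), (13) and the choice of $\beta$, this is smaller than $\ell_t$ for all $t>n$ if $n$ is large. Lemma 3.1 and Theorem 2.3(c) now provide $r^*$. $\square$

**Proof of Corollary 2.5.** Take a boundary as in Theorem 2.4. By (10), enlarging finitely many radii gives $\alpha_d(r)\leqslant\alpha$, and decreasing $r_1$ continuously then gives equality. So the value $1-\alpha$ is attained.

For the lower bound, let $\varphi$ be the test from Lemma 3.1, and put $t=k!$ and $u=(k-1)!$. The numbers $\mathbb E[\varphi_u-\varphi_t]$ are summable in $k$, so they are at most $1/k$ infinitely often. Let $D$ be the centred ball with squared radius $2(1-\varepsilon)\log\log t/t$. For these $k$, (6) gives

$$\ell_t(\varphi)\geqslant\int_D\mathbb E[\varphi_u\mid Y_t=y]\,dy-\frac{\mathbb E[\varphi_u-\varphi_t]}{\inf_Df_t}\geqslant|D|\,(1-\alpha-o(1))-\Big(\frac{2\pi}{t}\Big)^{d/2}\frac{(k\log k)^{1-\varepsilon}}{k}.$$

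The last term is $o(|D|)$. Let $\varepsilon\to0$. $\square$

**Proof of Theorem 2.6.** By the law of the iterated logarithm, $\rho(s)W_k(s)\to0$ a.s. as $s\to0$ and $s\to\infty$. Hence $\lambda<\infty$ a.s. Moreover, $\rho W_k$ is a centred Gaussian element of a separable Banach space of continuous functions on $J$. The distribution function of any continuous seminorm of it is positive and log-concave on $(0,\infty)$, and thus continuous there (Bogachev, 1998). In particular:

$$\text{the supremum of }\rho\,\|W_k\|\text{ over any fixed interval has no atom at }c.\tag{14}$$

If $0<\lambda=s<\sup J$, then $R_s=r_s$. So $\lambda$ has no atoms other than $0$ and $\sup J$.

(a) Put $S_t=\sum_{i\leqslant t}\Sigma^{-1/2}(X_i-\mu)$. We first show that, for $\varepsilon>0$,

$$\lim_{K\to\infty}\limsup_{m\to\infty}\mathbb P\Big(\sup_{t/m\notin[1/K,K]}\rho(t/m)\|S_t\|/\sqrt m>\varepsilon\Big)=0.\tag{15}$$

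Truncation at $\sqrt n$ and Bernstein's maximal inequality give constants $b_1,b_2>0$, depending only on $d$, such that

$$\mathbb P\Big(\max_{t\leqslant n}\|S_t\|\geqslant x\sqrt n\Big)\leqslant n\,\mathbb P(\|S_1\|^2>n)+b_1e^{-b_2x}.$$

Apply this to the blocks $2^{j-1}<t\leqslant2^j$ that meet the range in (15). By Assumption $\mathcal B$, we may take $x=M_K\log|j-\log_2m|$ with $M_K\to\infty$. The sum of the exponential terms then tends to zero as $K\to\infty$, uniformly in $m$. The terms $2^j\,\mathbb P(\|S_1\|^2>2^j)$ are summable. Finally, any fixed number of initial blocks is negligible, because $\rho(t/m)/\sqrt m\to0$ for fixed $t$. This proves (15).

The matrices $A_t=\hat\Sigma_t^{-1/2}\Sigma^{1/2}$ are a.s. bounded and tend to $\mathrm{Id}$. Donsker's theorem and (15) therefore give

$$\sup_t\rho(t/m)\|A_tS_t\|/\sqrt m\xrightarrow{\mathcal D}\sup_s\rho(s)\|W_d(s)\|.$$

By (14), this proves sharpness and $\alpha_d(r)=\alpha$.

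Fix $s\in J$ with $s>\inf J$, and let $D_m=\sqrt m\,\Sigma^{-1/2}(I_{\lceil ms\rceil}(m)-\mu)$. A point $h$ lies in $D_m$ if and only if

$$\max_{t\leqslant\lceil ms\rceil}\rho(t/m)\,\big\|A_t\big(S_t/\sqrt m-ht/m\big)\big\|<c.$$

As above, the left-hand side converges in law to $\sup_{u\leqslant s}\rho(u)\|W_d(u)-hu\|$. This limit has no atom at $c$, by (14) and the Cameron–Martin theorem. Thus $\mathbb P(h\in D_m)\to\mathbb E_{-h}\psi_s$.

The constraint at time $\lfloor ms\rfloor$ shows that $\sup_{h\in D_m}\|h\|$ is bounded in probability and that $\limsup_m|D_m|\leqslant v_dr_s^d$ a.s. Integrate over $\|h\|\leqslant H$, let $m\to\infty$ and then $H\to\infty$. This gives

$$\mathbb E\min\{v_dx^d,|D_m|\}\to\ell_s(\psi)\qquad\text{for every }x\geqslant r_s.$$

Since $R_\lambda\geqslant r_\lambda$, bounded convergence and Theorem 4.2 yield

$$\mathcal V_m(I)\to\mathbb E\big[\ell_\lambda(\psi)/(v_dR_\lambda^d);\lambda>0\big]=\alpha_{d+2}(r)-\alpha .$$

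(b) Passing to the running intersection, we may assume that $C_t(m)$ decreases in $t$. Draw the parameter $\vartheta$ uniformly from a closed cube in $\Theta$, and write $\bar{\mathbb P}$ for the joint law. Let $\bar\alpha_m$ be the error probability under $\bar{\mathbb P}$, and put

$$F_m(s,x)=\bar{\mathbb E}\min\left\{1,\frac{m^{d/2}|C_{\lceil ms\rceil}(m)|}{v_dx^d\sqrt{\det\Sigma_\vartheta}}\right\}.$$

*Step 1: the posterior.* Let $\zeta_\theta$ be the score function. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), whose testing condition holds on the cube by Lemma 10.6 there. For $\theta$ in the interior of the cube, it states that the total variation distance between the posterior law of $\sqrt n(\vartheta-\theta)$ and

$$N\Big(n^{-1/2}\textstyle\sum_{i\leqslant n}\Sigma_\theta\zeta_\theta(X_i),\ \Sigma_\theta\Big)$$

tends to zero in $\mathbb P_\theta$-probability. Let $\hat\theta_n$ be the coordinatewise posterior median. Fix $s_1<\dots<s_N$ in $J$ and put

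$$t_j=\lceil ms_j\rceil,\qquad \hat Y_j=\sqrt m\,\Sigma_{\hat\theta_{t_j}}^{-1/2}(\hat\theta_{t_j}-\vartheta).$$

The theorem and the continuity of $\Sigma_\theta$ give the following under $\bar{\mathbb P}$:

(i) The conditional law of $\hat Y_j$ given $U,X_1,\dots,X_{t_j}$ tends to the law of $Y_{s_j}$ in total variation, in probability.

(ii) $s_j\hat Y_j=m^{-1/2}\sum_{i\leqslant t_j}\Sigma_\vartheta^{1/2}\zeta_\vartheta(X_i)+o_P(1)$.

*Step 2: a finite grid.* Let $\lambda_N$ be the last $s_j$ with $R_{s_j}\geqslant r_{s_j}$, or zero if there is none. Define $\hat\lambda$ in the same way, with $Y_{s_j}$ replaced by $\hat Y_j$ and with the two extra coordinates independent of $\vartheta$, $U$ and the data. Clearly,

$$1-\bar\alpha_m\leqslant\bar{\mathbb P}(\hat\lambda=0)+\sum_j\bar{\mathbb P}\big(\vartheta\in C_{t_j}(m),\ \hat\lambda=s_j\big).$$

By (ii), the first term tends to $\mathbb P(\lambda_N=0)$. The increments after $t_j$ of the sums in (ii) converge to Wiener increments, and they are asymptotically independent of $(\vartheta,U,X_1,\dots,X_{t_j})$. Ties with the boundary have limiting probability zero. Hence the $j$th summand equals

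$$\bar{\mathbb E}\big[h_j(\hat Y_j);\,\vartheta\in C_{t_j}(m)\big]+o(1),$$

where $h_j(y)=\mathbb P(\lambda_N=s_j\mid Y_{s_j}=y)$ is bounded and continuous.

The event $\vartheta\in C_{t_j}(m)$ says that $\hat Y_j$ lies in the set $\sqrt m\,\Sigma_{\hat\theta_{t_j}}^{-1/2}(\hat\theta_{t_j}-C_{t_j}(m))$, which is determined by $U,X_1,\dots,X_{t_j}$. For any fixed Borel set $D$, Lemma 4.1 gives

$$\int_Dh_jf_{s_j}=\mathbb P(Y_{s_j}\in D,\lambda_N=s_j)\leqslant\mathbb E\big[\min\{1,|D|/(v_dR_{s_j}^d)\};\lambda_N=s_j\big].$$

Using (i) and the consistency of $\hat\theta_{t_j}$, we conclude that

$$\bar\alpha_m+\mathbb E\big[F_m(\lambda_N,R_{\lambda_N});\lambda_N>0\big]\geqslant\mathbb P(\lambda_N>0)-o(1).\tag{16}$$

*Step 3: refining the grid.* Take increasing grids with dense union in $J$, all containing $\sup J$ if it is finite. For rational $0<q<\lambda$, the supremum of $\rho\|W_{d+2}\|$ over $[q,\infty)$ a.s. exceeds $c$ strictly, by (14). Hence $\lambda_N\uparrow\lambda$ a.s., and $\lambda_N=\lambda$ on $\{\lambda=\sup J\}$.

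The functions $F_m$ are bounded, nonincreasing in $s$ and uniformly Lipschitz in $\log x$. By Helly's theorem, every subsequence has a further subsequence along which $\bar\alpha_m\to\bar\alpha$ and $F_m\to F$ pointwise. The limit $F$ is jointly continuous except at countably many values of $s$, and $\lambda$ has no atoms in $(0,\sup J)$. Letting $m\to\infty$ and then $N\to\infty$ in (16) therefore gives

$$\bar\alpha+\mathbb E[F(\lambda,R_\lambda);\lambda>0]\geqslant\alpha_{d+2}(r).$$

Thus the average over the cube of the expression in (b) has lower limit at least $\alpha_{d+2}(r)$. The expression is bounded by $2$. By Fatou's lemma, the average of its upper limit is at least $\alpha_{d+2}(r)$ as well. As the cube was arbitrary, Lebesgue's differentiation theorem completes the proof. $\square$

**Remark 5.1.** The proof of (a) uses independence only through the functional central limit theorem and (15). It applies to any time series with these two properties, if $\Sigma$ is the long-run covariance matrix and $\hat\Sigma_t$ is positive definite and strongly consistent for it.

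## 6. Discussion and outlook

In terms of expected volume, running intersections of balls around the sample mean exhaust what confidence sequences can achieve for a normal mean. Choosing a boundary with $\alpha_{d+2}(r)<1$ is the same as choosing how much each sample size matters, and (1) translates between the two. For the sharp sequences of Gnettner and Kirch (2025) on an unbounded horizon, intersecting lowers the criterion $\mathcal V_m$ by the fraction $\alpha/\alpha_{d+2}$ in the limit. Theorem 2.6 shows that nothing more can be gained.

The finite-sample results concern maxima over $\mu$, so they do not exclude shrinkage gains at particular parameter values. They also do not address criteria that are nonlinear in the volume, apart from the truncation in $\mathcal V_m$.

Theorem 2.4 leaves the case $\kappa=d+4$ open, and we have no general criterion for Pareto optimality when $\alpha_{d+2}(r)=1$. Another open question is whether an exact analogue of (5) exists for normal observations with unknown variance.

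## Data availability

The paper is theoretical and uses no data.

## References

Bogachev, V.I., 1998. *Gaussian Measures*. American Mathematical Society.

Darling, D.A., Robbins, H., 1967. Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci. USA* 58, 66–68.

Diaconis, P., Fill, J.A., 1990. Strong stationary times via a new form of duality. *Ann. Probab.* 18, 1483–1522.

Duchi, J.C., Haque, S., 2024. An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

Dvoretzky, A., Erdős, P., 1951. Some problems on random walk in space. *Proc. Second Berkeley Symp.*, 353–367.

Farrell, R.H., 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 36–72.

Gnettner, F., Kirch, C., 2025. A new and flexible class of sharp asymptotic time-uniform confidence sequences. arXiv preprint.

Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J., 2021. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 1055–1080.

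Kennedy, D.P., 1976. The distribution of the maximum Brownian excursion. *J. Appl. Probab.* 13, 371–376.

Kiefer, J., Weiss, L., 1957. Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.* 28, 57–74.

Kruse, T., Strack, P., 2019. An inverse optimal stopping problem for diffusion processes. *Math. Oper. Res.* 44, 423–439.

Lerche, H.R., 1986. The shape of Bayes tests of power one. *Ann. Statist.* 14, 1030–1048.

Mathis, C., Waudby-Smith, I., 2026. Confidence horizons. arXiv:2608.03889.

Pratt, J.W., 1961. Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Ramdas, A., Ruf, J., Larsson, M., Koolen, W., 2020. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

Robbins, H., 1970. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1397–1409.

Rogers, L.C.G., Pitman, J.W., 1981. Markov functions. *Ann. Probab.* 9, 573–582.

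Shekhar, S., Ramdas, A., 2023. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547.

Tsiatis, A.A., Mehta, C., 2003. On the inefficiency of the adaptive design for monitoring clinical trials. *Biometrika* 90, 367–378.

van der Vaart, A.W., 1998. *Asymptotic Statistics*. Cambridge University Press.

Wald, A., Wolfowitz, J., 1948. Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* 19, 326–339.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E.H., Ramdas, A., 2024. Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52, 2613–2640.
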